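# Wavelet Estimation of Functional Coefficient Models with Strongly Mixing Regressors and a General Error Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate bounded coefficient functions of a functional coefficient regression model by wavelets. The regressors are exogenous, have enough moments, and are strongly mixing with a polynomial exponent larger than two. The error covariance matrix is known but otherwise unrestricted. For a constrained generalized least squares estimator, we show that the largest eigenvalue of this matrix can be replaced, in the variance term, by a weighted mean of its eigenvalues. For bounded regressors and an integer mixing exponent $a$, this mean is the expected minimum of $a$ eigenvalues drawn at random. The variance of the average error also enters the bound, unless a no-intercept condition holds. For spectra satisfying a doubling condition, a truncated form of the variance term cannot be improved in the worst case over designs and eigenvectors. With bounded regressors, no intercept and errors integrated of order $p$, the independent-data rate is guaranteed if and only if $a>2p$. We also find the exact worst-case rate when $2<a\le 2p$.

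**Keywords:** Functional coefficients, wavelets, strong mixing, integrated errors, minimax rate.

## 1 Introduction

This paper concerns the functional coefficient regression (FCR) model
$$Y_t=\sum_{i=1}^d f_i(U_t)X_{ti}+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$
where $Z_t=(U_t,X_t)$ is a strictly stationary process in $\mathbb R\times\mathbb R^d$ (Cai et al., 2000; Huang and Shen, 2004). The errors need not be stationary. We write $\Sigma$ for their covariance matrix and $\lambda_1\ge\dots\ge\lambda_n\ge0$ for its eigenvalues.

Montoril, Morettin and Chiann (n.d.), hereafter MMC, fit father wavelets at levels $J_i$ by generalized least squares (GLS). Their Theorem 1 bounds the mean integrated squared error by $C\sum_i(2^{J_i}/n+\rho_i^2)$, where $\rho_i$ is the approximation error. It requires eigenvalues bounded away from zero and infinity, levels $2^{J_i}\asymp n^r$, and a mixing exponent above $(2+r)/(1-r)$. The eigenvalue condition excludes long memory and unit roots. Montoril et al. (2014) study the corresponding spline estimator.

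The largest eigenvalue also controls the variance in the recent work of Benhaddou et al. (2026) on this model. In ordinary nonparametric regression with independent regressors, Yang (2001) and Kulik and Raimondo (2009) showed that long memory need not slow down estimation. Linton and Mammen (2008) handle a unit root by prewhitening. For dependent designs, Caron Parte et al. (2026) bound the least squares error through the largest eigenvalue, or through the decay of the error covariances.

Here we keep the design assumptions of MMC, lower the required mixing exponent to any number above 2, allow every level with $2^J\le n$, and remove the condition on $\Sigma$. If the regressors are bounded and the mixing exponent is $a$, the relevant noise level is
$$\sigma_a^2=\sum_{k=1}^n\lambda_k\Big\{\Big(\frac kn\Big)^a-\Big(\frac{k-1}n\Big)^a\Big\}\ \le\ \frac{\operatorname{tr}\Sigma}{n}\ \le\ \lambda_1. \tag{2}$$
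For integer $a$, this is the expected minimum of $a$ eigenvalues drawn with replacement. For random walk errors and $a>2$, the three quantities in (2) have orders $1$, $n$ and $n^2$. We also prove a lower bound, which shows that this interaction between the mixing rate and the spectrum is unavoidable.

Our setting differs from that of MMC in three respects. The GLS estimator is modified, the coefficient functions are bounded, and exogeneity of the regressors is made an explicit assumption.

## 2 Estimation

The coefficient functions vanish outside $\mathcal C=[0,1]$. For $J\ge J_0$, let $V_J\subset L_2(\mathcal C)$ be nested spaces with orthonormal bases $\varphi_{Jk}$, $1\le k\le2^J$. We require that $|\varphi_{Jk}|\le C2^{J/2}$ and that $\varphi_{Jk}$ be supported within distance $C2^{-J}$ of $k2^{-J}$. The father wavelets of Cohen et al. (1993) have these properties. Let $f_i^J$ be the orthogonal projection of $f_i$ on $V_J$, and put $\rho_i=\|f_i-f_i^J\|_2$.

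Write $K=d2^J$ and $\eta=2^J/n$, and suppose $\eta\le1$. Let $z_t\in\mathbb R^K$ have entries $\varphi_{Jk}(U_t)X_{ti}$, ordered first by $k$, and let $F$ be the $n\times K$ matrix with rows $n^{-1/2}z_t^\top$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the order of symmetric matrices, and $\mathbf 1$ for the vector of ones. All projectors are orthogonal.

By the Gauss–Markov theorem, GLS has the form $n^{-1/2}LY$, where $L$ minimizes $\operatorname{tr}(L\Sigma L^\top)$ subject to $LF=I$. We make two changes. We bound $\|L\|$, so that the approximation error is not amplified, and we give up the directions about which the sample says too little. The tuning constants are $R>0$, $\kappa\in(0,1)$, an exponent $a>2$, and $\chi\in\{0,1\}$. The sample mean of the responses is used only when $\chi=1$.

**Algorithm for estimating the coefficient vector**

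1. Let $M\ge0$ be the largest integer with $2^{-M}\ge\delta_*$, where
$$\delta_*=\max\Big\{\eta^{1/a},\ \kappa2^{-J/a},\ n^{-1}\#\{k:\eta\lambda_k>R^2\}\Big\}. \tag{3}$$

2. Fix orthonormal eigenvectors of $\Sigma$, ordered as the eigenvalues. For $0\le j\le M$, subtract from each of the first $\lfloor n2^{-j}\rfloor$ eigenvectors its mean, and let $P_j$ project on the span of the resulting vectors. Put
$$Q_j=I-P_j-(1-\chi)\mathbf 1\mathbf 1^\top/n,\qquad A_j=F^\top Q_jF.$$
Let $\Pi$ project on the span of the eigenvectors of $A_M$ with eigenvalues below $\kappa$.

3. Let $\hat L$ minimize $\operatorname{tr}(L\Sigma L^\top)$ subject to
$$L=LQ_M,\qquad LF=I-\Pi,\qquad \|L\|\le\kappa^{-1/2}. \tag{4}$$
Set $\hat\theta=n^{-1/2}\hat LY$ and $\hat f_i=\sum_k\hat\theta_{ik}\varphi_{Jk}$.

Step 3 is a convex problem, and Section 3 shows that it is always feasible. If it has several solutions, we take the one of least Frobenius norm.

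**Assumptions.**

**(A0)** $\mathbb E(\epsilon\epsilon^\top\mid Z_1,\dots,Z_n)\preceq\Sigma$, where $\Sigma$ is a known nonrandom matrix.

**(A1)** On $\mathcal C$, the density of $U_t$ lies between two positive constants.

**(A2)** For $u\in\mathcal C$, the eigenvalues of $\mathbb E(X_tX_t^\top\mid U_t=u)$ lie between two positive constants.

**(A3)** $\{Z_t\}$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le Ck^{-a_0}$ for some $a_0>2$.

**(A4)** $X_t\in L^m$ for some $m\in(4,\infty]$, and $a>2$ satisfies
$$\frac1b+\frac1{m-2}\le\frac1a,\qquad\text{where } b=a_0(1-4/m).$$

Thus any $a\in(2,a_0)$ is allowed when $m$ is large enough, and $a=a_0$ is allowed when $X_t$ is bounded. The next condition is optional and excludes an intercept.

**(A5)** $\operatorname{Var}\{\sum_ig_i(U_t)X_{ti}\}\ge c\sum_i\|g_i\|_2^2$ for all $g_i\in L_2(\mathcal C)$.

Under (A1), it holds whenever $\operatorname{Cov}(X_t\mid U_t=u)\succeq cI$ on $\mathcal C$.

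For $0<u\le1$ put $\lambda(u)=\lambda_{\lceil nu\rceil}$, and define
$$\mathcal V_J=\int_{u_J}^1\min\Big\{R^2,\frac{2^J\lambda(u)}n\Big\}\,au^{a-1}\,du,\qquad u_J=\frac\kappa2\,2^{-J/a}. \tag{5}$$
Clearly $\mathcal V_J\le\sigma_a^22^J/n$.

**Theorem 1.** *Suppose that (A0)–(A4) hold and take $\chi=1$. If (A5) also holds, $\chi=0$ may be taken instead. Let $\kappa$ be sufficiently small. Then, whenever $2^J\le n$ and $\max_i\|f_i\|_\infty\le R$,*
$$\sum_{i=1}^d\mathbb E\|\hat f_i-f_i\|_2^2\le C\Big\{\mathcal V_J+R^2\frac{2^J}n+\sum_{i=1}^d\rho_i^2+\chi\frac{\mathbf 1^\top\Sigma\mathbf 1}{n^2}\Big\}. \tag{6}$$
*The admissible range of $\kappa$ depends only on $d$, $a$, the basis and the constants in the assumptions. The constant $C$ depends only on these and on $\kappa$.*

If $\lambda_1\le C$, then $\mathcal V_J\le C2^J/n$ and the last term is $O(1/n)$. Taking $J=\max_iJ_i$ recovers the rate of MMC. Under (A5), that rate holds as soon as $\sigma_a^2$ is bounded.

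We now show that $\mathcal V_J$ cannot be improved. Consider two kinds of covariance matrix, where $p\ge1$ is an integer.

**(i)** The eigenvalues are any positive nonincreasing sequence satisfying the doubling condition
$$\lambda_k\le D(l/k)^{2p}\lambda_l\qquad(k\le l), \tag{7}$$
and the $k$-th eigenvector is proportional to $\big(\cos\{\pi(k-1)(t-\frac12)/n\}\big)_{t\le n}$.

**(ii)** $\Sigma$ is the covariance matrix of the $p$-fold partial sums of standard white noise. Then $\lambda_k\asymp(n/k)^{2p}$, as verified in Section 3.2.

**Theorem 2.** *Let $d=1$ and $a=a_0>2$. There is a design with $|X_t|\le1$, satisfying (A1)–(A5), for which the following holds. Let $\epsilon\sim N(0,\Sigma)$ be independent of the design, with $\Sigma$ as in (i) or (ii). For $J_1\le J\le\log_2n$, $R>0$ and $0<\rho\le\infty$,*
$$\inf_{\tilde f}\ \sup_{f\in V_J,\ \|f\|_\infty\le R,\ \|f\|_2\le\rho}\mathbb E\|\tilde f-f\|_2^2\ \ge\ c\min\{\mathcal V_J,\rho^2\},$$
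*where the infimum is over all estimators. The constants $c>0$ and $J_1$ depend only on $a,\kappa,D,p$ and the basis.*

If $\lambda_n\ge cR^2$, then $R^22^J/n\le C\mathcal V_J$. In that case, for this design, $\mathcal V_J$ is the exact order of the minimax risk over $\{f\in V_J:\|f\|_\infty\le R\}$.

### 2.1 Selection of the resolution level $J$

For $s>0$, let $\mathcal F_s$ consist of the vectors $f$ with $\|f_i\|_\infty\le1$ and $\|f_i-f_i^j\|_2\le2^{-js}$ for all $i$ and all $j\ge J_0$. For $\beta>0$, put
$$\psi_n=\begin{cases}n^{-2s/(2s+1)},&a>2\beta,\\[2pt] (\log n/n)^{2s/(2s+1)},&a=2\beta,\\[2pt] n^{-2as/\min\{2as+2\beta,\ a+4\beta s\}},&a<2\beta.\end{cases}$$

**Proposition 1.** *Suppose that (A0)–(A5) hold and $\lambda_k\le C(n/k)^{2\beta}$. Take $R=1$, $\chi=0$, $\kappa$ as in Theorem 1 and $2^J\asymp\psi_n^{-1/(2s)}$. For large $n$,*
$$\sup_{f\in\mathcal F_s}\sum_{i=1}^d\mathbb E\|\hat f_i-f_i\|_2^2\le C\psi_n.$$
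*Conversely, consider the design and errors of Theorem 2, with $\lambda_k=(n/k)^{2\beta}$ in case (i), or $p=\beta$ in case (ii). For large $n$, every estimator has maximal risk at least $c\psi_n$ over $\mathcal F_s$.*

Under these assumptions a single unit root never affects the rate, because $a>2$. Errors integrated of order two can slow it down exactly when $a\le4$.

## 3 Proofs

We use three published results.

**(T1)** (Davydov, 1968; Dehling and Philipp, 1982.) Let $\xi,\zeta$ take values in a Hilbert space and be measurable with respect to two $\sigma$-fields whose strong mixing coefficient is $\alpha$. If $1/q+1/q'<1$, with infinite exponents allowed, then
$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le C\alpha^{1-1/q-1/q'}\|\xi\|_{L^q}\|\zeta\|_{L^{q'}},$$
where $C$ is an absolute constant.

**(T2)** (Demko et al., 1984.) If $cI\preceq B\preceq CI$ and $B_{kl}=0$ for $|k-l|>w$, then $|(B^{-1})_{kl}|\le C'q^{|k-l|}$. Here $C'$ and $q<1$ depend only on $c,C,w$.

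**(T3)** (Parrott, 1978.) If the first block row and the first block column of a $2\times2$ block operator are contractions, the remaining block can be chosen so that the whole operator is a contraction.

### 3.1 Proof of Theorem 1

The plan is as follows. Discarding the noisiest fraction $\delta$ of the directions of $\mathbb R^n$ harms only a fraction of order $\delta^a+\eta$ of the directions of the model (Lemma 2). The directions finally given up carry little of the signal (Lemma 3). The estimates available for different $\delta$ can be combined without increasing the operator norm (Lemma 4).

For $v\in\mathbb R^K$ put $|v|_*=\sqrt K\max_k|v_k|$, so that $|v|\le|v|_*$. The associated matrix norm $\|\cdot\|_{\rm row}$ is the largest absolute row sum. Let $\mu=\mathbb Ez_t$ and $G_0=\mathbb Ez_tz_t^\top$. The localization of the basis and (A1)–(A2) give
$$\begin{gathered}|v^\top z_t|\le C|v|_*|X_t|,\qquad |z_t|\le C\sqrt K|X_t|,\\ \|z_{tk}\|_{L^q}\le CK^{1/2-1/q}\quad(1\le q\le2),\qquad cI\preceq G_0\preceq CI.\end{gathered} \tag{8}$$

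Put $G=G_0-(1-\chi)\mu\mu^\top$. There are positive constants $c_0,C_1$ with
$$G\succeq c_0I,\qquad\|G^{-1}\|_{\rm row}\le C_1. \tag{9}$$
For $\chi=1$, this follows from (T2), since $G_0$ is banded. For $\chi=0$, (A5) gives $G\succeq cG_0$, and hence $1-\mu^\top G_0^{-1}\mu\ge c$. Moreover $\|\mu\mu^\top\|_{\rm row}\le C$ by (8). So (9) follows from
$$G^{-1}=G_0^{-1}+\frac{G_0^{-1}\mu\mu^\top G_0^{-1}}{1-\mu^\top G_0^{-1}\mu}.$$

The $Q_j$ are increasing projectors with $Q_j\mathbf 1=\chi\mathbf 1$. With $\Gamma_l=\operatorname{Cov}(z_0,z_l)$, stationarity therefore gives
$$\mathbb EA_j=G-B_j,\qquad B_j=\sum_{|l|<n}p_{jl}\Gamma_l,\qquad p_{jl}=\frac1n\sum_t(I-Q_j)_{t,t+l}.$$
Since $I-Q_j$ is positive semidefinite and $2^M\le\eta^{-1/a}\le n$,
$$|p_{jl}|\le n^{-1}\operatorname{tr}(I-Q_j)\le2^{1-j}\qquad(0\le j\le M). \tag{10}$$
Write $\Delta_j=A_j-\mathbb EA_j$. The constants in Lemmas 1–3 do not depend on $\kappa$.

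**Lemma 1.** *For nonrandom $v$, $\mathbb E|\Delta_jv|^2\le C\eta|v|_*^2$. Also, $\mathbb E\|\Delta_j\|_F^2\le CK\eta$.*

*Proof.* We first show that
$$\operatorname{Var}(w^\top A_jv)\le C|w|_*^2|v|_*^2/n. \tag{11}$$
Take $|w|_*=|v|_*=1$, and put $h_t=w^\top(z_t-\mu)$ and $g_t=v^\top(z_t-\mu)$. These variables are bounded in $L^m$. Up to an additive constant,
$$n\,w^\top A_jv=h^\top Q_jg+\chi(w^\top\mu)\mathbf 1^\top g+\chi(v^\top\mu)\mathbf 1^\top h.$$
By (T1), all covariances at lag $l$ are $O\{(1+|l|)^{-b}\}$. Hence the two linear terms have variance $O(n)$. The variance of the quadratic term is $\sum(Q_j)_{st}(Q_j)_{s't'}c_{sts't'}$, where
$$c_{sts't'}=\operatorname{Cov}(h_s,h_{s'})\operatorname{Cov}(g_t,g_{t'})+\operatorname{Cov}(h_s,g_{t'})\operatorname{Cov}(g_t,h_{s'})+\operatorname{cum}(h_s,g_t,h_{s'},g_{t'}).$$

If the four indices have diameter $k\ge1$, a gap of length at least $k/3$ separates them into two groups. The cumulant would vanish if these groups were independent. By (T1), each moment in the cumulant differs from its factorized version by $O(k^{-b})$. So the cumulant is $O(k^{-b})$.

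For fixed $(s,t)$, there are $O(k+1)$ pairs $(s',t')$ with $\max(|s'-s|,|t'-s|)=k$. Since $b>2$, it follows that $\sum_{s',t'}|c_{sts't'}|\le C$. Using $2|xy|\le x^2+y^2$ and the symmetry between the two pairs, the variance is at most $C\|Q_j\|_F^2\le Cn$. This proves (11).

Now average (11) over vectors $w$ of independent random signs, for which $|w|_*^2=K$. This gives the first claim. Averaging that claim over sign vectors $v$ gives the second. ∎

**Lemma 2.** *Let $d_j$ be the number of eigenvalues of $A_j$ below $\kappa$. If $\kappa\le c_0/4$, then $\mathbb Ed_j\le CK2^{-aj}$ for $0\le j\le M$.*

*Proof.* Put $\delta=2^{-j}$ and $H=\gamma/\delta$, where $\gamma$ is a small constant. If $H<1$, the claim follows from $d_j\le K$. Otherwise write $B_j=S+T$, where $S$ collects the lags $|l|<H$. Both matrices are symmetric. Since $\|\Gamma_l\|\le C$, (10) gives $\|S\|\le C\gamma$. Fix $\gamma$ so that this is at most $c_0/4$.

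For the remaining lags we use the nuclear norm. By (T1) in $\mathbb R^K$ and (8),
$$\|\Gamma_l\|_{\rm nuc}=\sup_{\|O\|\le1}\mathbb E\langle z_0-\mu,O(z_l-\mu)\rangle\le CK|l|^{-b}.$$
Therefore $\|T\|_{\rm nuc}\le CK\delta H^{1-b}\le CK\delta^a$.

We have $A_j=(G-S)-T+\Delta_j$. Consider the eigenvectors of $T$ with eigenvalues above $c_0/4$, and those of $\Delta_j$ with eigenvalues below $-c_0/4$. Every unit vector $v$ orthogonal to all of them satisfies $v^\top A_jv\ge c_0/4$. By the Courant–Fischer theorem,
$$d_j\le4\|T\|_{\rm nuc}/c_0+16\|\Delta_j\|_F^2/c_0^2.$$
Lemma 1 gives $\mathbb Ed_j\le CK(\delta^a+\eta)$, and $\eta\le\delta^a$ by (3). ∎

**Lemma 3.** *Let $\kappa$ be sufficiently small and let $\theta$ be nonrandom. Then*
$$\mathbb E|\Pi\theta|^2\le C(\eta+2^{-aM})|\theta|_*^2.$$
*If $2^{-M}\le2\kappa2^{-J/a}$, the term $2^{-aM}$ can be omitted.*

*Proof.* Put $\delta=2^{-M}$. We look for a nonrandom decomposition $B_M=S+T$ with
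$$\|S\|_{\rm row}\le\frac1{2C_1},\qquad|Tv|\le C\delta^{a/2}|v|_*\quad\text{for all }v. \tag{12}$$

Suppose first that $\delta\le2\kappa2^{-J/a}$. Apply Hölder's inequality, and separately (T1), to $(\Gamma_lv)_k=\operatorname{Cov}(z_{0k},v^\top z_l)$. By (8),
$$\|\Gamma_l\|_{\rm row}\le C\min\{K^{1/m},K|l|^{-b}\}.$$
Splitting the sum at $|l|=K^{1/b}$ and using (A4), we get $\|B_M\|_{\rm row}\le C\delta K^{1/m+1/b}\le C\kappa$. For small $\kappa$, (12) holds with $T=0$.

For general $\delta$, put $H=\gamma\delta^{-a/b}$ and $\tau=\|X_0\|_{L^m}\delta^{-a/(m-2)}$, where $\gamma$ is again a small constant. If $H<1$, then $\delta^a>\gamma^b$, and the first assertion follows from $|\Pi\theta|\le|\theta|_*$. Otherwise let
$$\Gamma_l'=\operatorname{Cov}\big(z_0,z_l1_{\{|X_l|\le\tau\}}\big),\qquad S=\sum_{|l|<H}p_{Ml}\Gamma_l'.$$
By (8) with $q=1$, $\|\Gamma_l'\|_{\rm row}\le C\tau$. By (A4), $\|S\|_{\rm row}\le C\delta H\tau\le C\gamma$. This gives the first part of (12) for small $\gamma$.

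For a unit vector $w$ we have $\|w^\top z_0\|_{L^2}\le C$. The Cauchy–Schwarz inequality and (T1), with exponents $2$ and $m$, give respectively
$$|(\Gamma_l-\Gamma_l')v|\le C|v|_*\big(\mathbb E|X_0|^21_{\{|X_0|>\tau\}}\big)^{1/2}\le C\delta^{a/2}|v|_*,\qquad|\Gamma_lv|\le C|l|^{-b/2}|v|_*.$$
Since $b>2$ and $\delta H\le\gamma$,
$$|Tv|\le C\big(\delta H\delta^{a/2}+\delta H^{1-b/2}\big)|v|_*\le C\delta^{a/2}|v|_*.$$
This proves (12).

The rest is a perturbation argument in the spirit of Davis and Kahan (1970). Put $N=(G-S)^{-1}$ and $W=\Delta_M-T$. Then $\|N\|_{\rm row}\le2C_1$ and $A_M=N^{-1}+W$. Since $\Pi$ commutes with $A_M$,
$$\Pi=A_M\Pi N-\Pi WN.$$
We have $\|A_M^k\Pi\|\le\kappa^k$. If $\kappa\le1/(4C_1)$, the identity can be iterated with a remainder tending to zero, and
$$|\Pi\theta|\le\sum_{k\ge0}\kappa^k|WN^{k+1}\theta|.$$
The vectors $N^{k+1}\theta$ are nonrandom and satisfy $|N^{k+1}\theta|_*\le(2C_1)^{k+1}|\theta|_*$. Minkowski's inequality, Lemma 1 and (12) give the first assertion. When $T=0$, they give the second. ∎

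The next lemma is a finite-dimensional form of the interpolation theorem of Arveson (1975). We include a proof for completeness.

**Lemma 4.** *Let $R_0\preceq\dots\preceq R_M$ be projectors in $\mathbb R^K$ with $F^\top Q_jF\succeq\kappa R_j$. There is a matrix $L$ such that $\|L\|\le\kappa^{-1/2}$, $LF=R_M$, $L=R_MLQ_M$, and $R_jL=R_jLQ_j$ for every $j$.*

*Proof.* Rescale $F$ so that $\kappa=1$. Starting from $L_{-1}=0$ and $R_{-1}=0$, we construct contractions $L_j=R_jL_jQ_j$ with $L_jF=R_j$ and $R_{j-1}L_j=L_{j-1}$.

By hypothesis, $Q_jFv\mapsto R_jv$ is a well-defined contraction on the range of $Q_jF$. It is compatible with $L_{j-1}$, because
$$L_{j-1}Q_jFv=L_{j-1}Fv=R_{j-1}R_jv.$$
Split the range of $Q_j$ into the range of $Q_jF$ and its orthogonal complement. Split the range of $R_j$ into the range of $R_{j-1}$ and its orthogonal complement. The contraction above is then the first block column of the desired map, and $L_{j-1}$ is its first block row. By (T3), they extend to a contraction $L_j$, which we set to zero on the kernel of $Q_j$. Take $L=L_M$. Then $R_jL=L_j$ for every $j$. ∎

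*Proof of Theorem 1.* Let $E_j$ be the span of all eigenvectors of $A_j,\dots,A_M$ with eigenvalues below $\kappa$, and let $R_j$ project on $E_j^\perp$. These projectors increase with $j$, and
$$A_j\succeq\kappa R_j,\qquad R_M=I-\Pi,\qquad\operatorname{rank}(R_j-R_{j-1})\le d_{j-1}\quad(j\ge1).$$
The matrix $L$ of Lemma 4 satisfies (4). Hence the estimator is well defined, and $\operatorname{tr}(\hat L\Sigma\hat L^\top)\le\operatorname{tr}(L\Sigma L^\top)$.

Put $\Sigma^\circ=(I-\mathbf 1\mathbf 1^\top/n)\Sigma(I-\mathbf 1\mathbf 1^\top/n)$ and $\bar\sigma^2=\mathbf 1^\top\Sigma\mathbf 1/n^2$. Then
$$\Sigma\preceq2\Sigma^\circ+2\bar\sigma^2\mathbf 1\mathbf 1^\top,\qquad|L\mathbf 1|^2\le\chi n/\kappa.$$
The projector $Q_j(I-\mathbf 1\mathbf 1^\top/n)$ annihilates the first $\lfloor n2^{-j}\rfloor$ eigenvectors of $\Sigma$. Thus $Q_0\Sigma^\circ Q_0=0$, and for $j\ge1$,
$$\|Q_j\Sigma^\circ Q_j\|\le\ell_j:=\lambda_{\lfloor n2^{-j}\rfloor+1}.$$
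Decompose the trace along the projectors $R_j-R_{j-1}$, with $R_{-1}=0$, and use $(R_j-R_{j-1})L=(R_j-R_{j-1})LQ_j$. This gives
$$\operatorname{tr}(L\Sigma^\circ L^\top)\le\kappa^{-1}\sum_{j=1}^M\ell_jd_{j-1}.$$

For $j\le M$, (3) implies $\eta\ell_j\le R^2$. Also, $\ell_j\le\lambda(u)$ on $[2^{-j-1},2^{-j}]$, and this interval lies in $[u_J,1]$. Lemma 2 now gives
$$\frac1n\mathbb E\operatorname{tr}(\hat L\Sigma\hat L^\top)\le C\sum_{j=1}^M2^{-aj}\eta\ell_j+C\chi\bar\sigma^2\le C(\mathcal V_J+\chi\bar\sigma^2). \tag{13}$$

Let $\theta$ be the coefficient vector of $(f_1^J,\dots,f_d^J)$. Then $|\theta|_*\le CR$. We claim that
$$\mathbb E|\Pi\theta|^2\le C(R^2\eta+\mathcal V_J). \tag{14}$$
Recall that $2^{-M}<2\delta_*$. If the maximum in (3) is its first entry, the first assertion of Lemma 3 gives (14). If it is the second entry, the second assertion does. If it is the third, the minimum in (5) equals $R^2$ on $[\delta_*/2,\delta_*]\subset[u_J,1]$. Then $R^22^{-aM}\le C\mathcal V_J$, and the first assertion again gives (14).

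Finally, let $r_t=\sum_i(f_i-f_i^J)(U_t)X_{ti}$. By (A1)–(A2), $\mathbb E|r|^2\le Cn\sum_i\rho_i^2$. By (4),
$$\hat\theta-\theta=-\Pi\theta+n^{-1/2}\hat Lr+n^{-1/2}\hat L\epsilon. \tag{15}$$
The first term is controlled by (14), and the second by $\|\hat L\|\le\kappa^{-1/2}$. Since $\hat L$ is a function of the design, the third is controlled by (A0) and (13). As $\sum_i\|\hat f_i-f_i\|_2^2=|\hat\theta-\theta|^2+\sum_i\rho_i^2$, (6) follows. ∎

### 3.2 Proof of Theorem 2

The design visits small values of $U_t$ only during long runs, as does the Markov chain of Doukhan et al. (1994). During each run we let $X_t$ vary smoothly, so that the signal lies mostly in the directions where the noise is large.

*The design.* Let $I_j=(2^{-a(j+1)},2^{-aj}]$ for $j\ge0$. Fix $w\in C^\infty(\mathbb R)$, supported in $[0,1]$, with $0<w\le1$ on $(0,1)$.

Independently for each $j\ge1$ and $\tau\in\mathbb Z$, propose the run $[\tau,\tau+2^j-1]$ of level $j$ with probability $\pi_j=2^{-j(a+1)-1}$. Accept it if it meets no other proposed run of the same or greater length. Accepted runs are disjoint. Every remaining time is declared an accepted run of level 0 and length 1.

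Give each run of level $j$ an independent mark, uniform on $I_j$, and an independent random sign. On an accepted run starting at $\tau$, let $U_t$ equal the mark, and let $X_t$ be the sign times $w\{(t-\tau+\frac12)/2^j\}$.

This process is strictly stationary. A proposed run is rejected with probability at most $\sum_{i\ge1}2^{i+1}\pi_i\le1/3$, and a given time has level 0 with probability at least $5/6$. Hence $\mathbb P(U_t\in I_j)\asymp2^{-aj}\asymp|I_j|$, which gives (A1). Also $\mathbb E(X_t\mid U_t)=0$, and $\mathbb E(X_t^2\mid U_t)$ is a midpoint Riemann sum of $w^2$. This gives (A2) and (A5).

To check (A3), let $\mathcal E_k$ be the event that some proposed run contains one of the intervals $[0,k/3]$, $[k/3,2k/3]$ or $[2k/3,k]$. Then
$$\mathbb P(\mathcal E_k)\le3\sum_{2^j>k/3}2^j\pi_j\le Ck^{-a}.$$
Outside $\mathcal E_k$, $(Z_t)_{t\le0}$ agrees with the process built only from proposals with $\tau\le k/3$. Likewise, $(Z_t)_{t\ge k}$ agrees with the process built only from proposals with $\tau>k/3$. These two sequences are independent, so $\alpha(k)\le Ck^{-a}$.

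*The covariance.* Let $\mathcal N$ be the Laplacian of the path $\{1,\dots,n\}$. Its eigenvectors are those in (i), and its eigenvalues are
$$\nu_k=4\sin^2\frac{\pi(k-1)}{2n}\ge\frac{4(k-1)^2}{n^2}.$$
Call $x\in\mathbb R^n$ interior if its first $p$ and last $p$ entries vanish. For such $x$, extended by zero, $x^\top\mathcal N^px=|\nabla^px|^2$, where $\nabla$ is the backward difference.

In case (ii), $x^\top\Sigma^{-1}x=|\nabla^px|^2$ for interior $x$ as well. By the Courant–Fischer theorem, $\nu_{k-2p}^p\le1/\lambda_k\le\nu_{k+2p}^p$, each inequality holding when its index is in range. Together with $4^{-p}\le\lambda_k\le n^{2p}$, this gives $\lambda_k\asymp(n/k)^{2p}$, and hence (7).

In both cases, for interior $x$ and $H\ge1$,
$$x^\top\Sigma^{-1}x\le\frac C{\lambda(1/H)}\big(|x|^2+H^{2p}|\nabla^px|^2\big). \tag{16}$$
In case (ii) this follows from $\lambda(1/H)\le CH^{2p}$. In case (i) it follows from (7), which gives $1/\lambda_k\le D(1+H^{2p}\nu_k^p)/\lambda(1/H)$.

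Let $y$ be the vector that equals $X_t$ on one run of level $j$ contained in $[p+1,n-p]$, and is zero elsewhere. Then $|y|^2\le2^j$ and $|\nabla^py|^2\le C2^{j(1-2p)}$. By (16),
$$y^\top\Sigma^{-1}y\le C2^j/\lambda(2^{-j}). \tag{17}$$

*The hypotheses.* We use Assouad's method. Let $\mathcal K_j$ be the set of $k$ for which $\varphi_{Jk}$ is supported in $I_j$. There is a constant $C_2$ such that $\#\mathcal K_j\asymp2^{J-aj}$ whenever $2^{J-aj}\ge C_2$. Let $j_1$ be the largest such $j$, which is nonnegative if $J_1$ is large. Put
$$v_j=\min\{R^2,\eta\lambda(2^{-j})\},\qquad\mathcal W=\sum_{j=0}^{j_1}2^{-aj}v_j.$$
Since $2^{-j_1}\asymp u_J$, condition (7) gives $\mathcal W\ge c\mathcal V_J$.

Let $\gamma=c_1\min\{1,\rho^2/\mathcal W\}$, and put $\theta_k=(\gamma2^{-J}v_j)^{1/2}$ for $k\in\mathcal K_j$ and $j\le j_1$. With independent random signs $\omega_k$, set $f_\omega=\sum_k\omega_k\theta_k\varphi_{Jk}$. Then $\|f_\omega\|_2^2\asymp\gamma\mathcal W$. For small $c_1$, we have $\|f_\omega\|_\infty\le R$ and $\|f_\omega\|_2\le\rho$.

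Fix $k\in\mathcal K_j$, and let $x=(\varphi_{Jk}(U_t)X_t)_{t\le n}$. Let $x^\circ$ be the part of $x$ coming from runs contained in $[p+1,n-p]$. We have $x=x^\circ$ unless one of the first or last $p$ values of $U_t$ lies in the support of $\varphi_{Jk}$. That event has probability at most $C2^{-J}$, which is at most $1/4$ if $J_1$ is large.

The signs of the runs remove all cross terms in $\mathbb E(x^{\circ\top}\Sigma^{-1}x^\circ)$. The expected number of runs of level $j$ in the sample is $O(n2^{-j(a+1)})$, and $\varphi_{Jk}^2$ has mean $1/|I_j|$ at a mark. By (17),
$$\theta_k^2\,\mathbb E(x^{\circ\top}\Sigma^{-1}x^\circ)\le C\theta_k^2\,n/\lambda(2^{-j})\le C\gamma.$$
For small $c_1$, Markov's inequality shows that $\theta_k^2x^\top\Sigma^{-1}x\le1$ with probability at least $1/2$.

Condition on such a design and on all $\omega_l$ with $l\ne k$. Recovering $\omega_k$ is then a test between two Gaussian laws at Mahalanobis distance at most 2. Its error probability is at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Thus every estimator satisfies
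$$\mathbb E\big(\langle\tilde f,\varphi_{Jk}\rangle-\omega_k\theta_k\big)^2\ge\tfrac12\Phi(-1)\theta_k^2.$$
Summing over $k$, the Bayes risk is at least $c\gamma\mathcal W\ge c'\min\{\mathcal V_J,\rho^2\}$. ∎

### 3.3 Proof of Proposition 1

Suppose that $\lambda_k\asymp(n/k)^{2\beta}$. Then $\lambda(u)\asymp u^{-2\beta}$ on $[u_J,1]$. The stated level satisfies $2^J=n^{r+o(1)}$ for some $r\in(0,1)$, and integration in (5) gives
$$\mathcal V_J\asymp\begin{cases}\eta,&a>2\beta,\\ \eta\log n,&a=2\beta,\\ \min\{2^{2\beta J/a}/n,\ \eta^{a/(2\beta)}\},&a<2\beta.\end{cases}$$
In each case $\eta\le C\mathcal V_J$ and $\mathcal V_J\asymp2^{-2Js}\asymp\psi_n$. Since $\mathcal V_J$ is nondecreasing in the eigenvalues, Theorem 1 gives the upper bound whenever $\lambda_k\le C(n/k)^{2\beta}$.

Every $f\in V_J$ with $\|f\|_\infty\le1$ and $\|f\|_2\le2^{-Js}$ belongs to $\mathcal F_s$. Theorem 2 with $\rho=2^{-Js}$ gives the lower bound. ∎

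## 4 Remarks

Only an upper bound on the covariance is needed, and only up to a constant. If (A0) holds with $C_0\Sigma$ in place of $\Sigma$, then (15) shows that the bound is multiplied by at most $\max(1,C_0)$. For instance, the matrix in (ii) can be used for the $p$-fold partial sums of any centered stationary sequence that has a bounded spectral density and is independent of the design. That spectral density need not be estimated.

Suppose that $X_{t1}\equiv1$ and $U_t\in\mathcal C$. The level of $f_1$ cannot be separated from a random shift common to all errors, so the last term of (6) cannot simply be dropped. It does disappear if $f_1$ is wanted only up to a constant. To see this, apply the estimator with $\chi=1$ to the centered responses, with $\Sigma^\circ$ in place of $\Sigma$. The eigenvalues do not increase, and $\mathbf 1^\top\Sigma^\circ\mathbf 1=0$. The target $f_1$ becomes $f_1-\mathbb E\{X_t^\top f(U_t)\}$, and $r_t$ in (15) gains a term of mean square $O(R^2/n)$.

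For unbounded $f_i\in L_2(\mathcal C)$, take $\theta$ in (15) from the functions truncated at $\pm R$. Then (6) holds with the additional term $C\sum_i\|(|f_i|-R)_+\|_2^2$.

Some limitations remain. Assumption (A0) conditions on the whole design, so lagged responses among the regressors are not covered. The choice of $J$, $R$, $a$ and $\kappa$ is not adaptive. Finally, Theorem 2 concerns a least favorable design, and particular designs may allow smaller risks.

## Bibliography

Arveson, W. (1975). Interpolation problems in nest algebras. *Journal of Functional Analysis 20*, 208–233.

Benhaddou, R., K. Chokri, and J. Pinschenat (2026). Minimax estimation for varying coefficient model via Laguerre series. arXiv:2603.08538.

Cai, Z., J. Fan, and Q. Yao (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association 95*, 941–956.

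Caron Parte, E., J. Dedecker, and B. Michel (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Cohen, A., I. Daubechies, and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis 1*, 54–81.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis 7*, 1–46.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications 13*, 691–696.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability 10*, 689–701.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation 43*, 491–499.

Doukhan, P., P. Massart, and E. Rio (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 30*, 63–82.

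Huang, J. Z. and H. Shen (2004). Functional coefficient regression models for non-linear time series: a polynomial spline approach. *Scandinavian Journal of Statistics 31*, 515–534.

Kulik, R. and M. Raimondo (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics 37*, 3396–3430.

Linton, O. B. and E. Mammen (2008). Nonparametric transformation to white noise. *Journal of Econometrics 142*, 241–264.

Montoril, M. H., P. A. Morettin, and C. Chiann (n.d.). Wavelet estimation of functional coefficient regression models. Department of Statistics, University of São Paulo.

Montoril, M. H., P. A. Morettin, and C. Chiann (2014). Spline estimation of functional coefficient regression models for time series with correlated errors. *Statistics & Probability Letters 92*, 226–231.

Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis 30*, 311–328.

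Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli 7*, 633–655.
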